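\documentclass[envcountsame,envcountsect]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}

\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\true}{\mathbf{tt}}
\newcommand{\xmts}{\mathcal{M}}
\newcommand{\mr}{\le_\mathrm{m}}
\newcommand{\tr}{\le_\mathrm{t}}
\newcommand{\semantics}[1]{\llbracket#1\rrbracket}
\newcommand{\Tran}{\mathrm{Tran}}
\newcommand{\pos}{\mathrm{pos}}

\title{On Thorough Refinement of Boolean and Parametric
Modal Transition Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\pagestyle{plain}
\maketitle

\begin{abstract}
K\v{r}et\'insk\'y and Sickert showed that thorough refinement is in NEXPTIME
for finite Boolean modal transition systems and in 2-EXPTIME for finite
parametric ones. We derive both bounds from a single short lemma. It says that
a certain finite transition system, built greedily, contains a counterexample
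to refinement whenever one exists. As the construction is deterministic, the
bound for Boolean systems improves to EXPTIME, which matches the known lower
bound. A separate reduction shows that the parametric problem is
2-EXPTIME-hard when the alphabet is part of the input.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system designed in stages passes through a series of specifications, each of
which settles some questions that its predecessor left open. A design step is
correct if it admits no implementation that was forbidden before. Hence, for
any formalism used in this way, one wants to decide inclusion between the sets
of implementations of two specifications.

\emph{Modal transition systems} (MTS) of Larsen and Thomsen~\cite{LT88}
describe such sets by marking each transition as required or as merely allowed.
Disjunctive MTS (DMTS)~\cite{LX90} can also require one out of several
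transitions. In \emph{Boolean} MTS (BMTS), a propositional formula in each
state says which sets of transitions are acceptable. In \emph{parametric} MTS
(PMTS), these formulae may in addition mention parameters, whose values are
shared by all states~\cite{BKL11}. For all these classes, inclusion of the sets
of implementations is called \emph{thorough refinement}.

K\v{r}et\'insk\'y and Sickert~\cite{KS13} proved that thorough refinement is in
NEXPTIME for finite BMTS and in 2-EXPTIME for finite PMTS. For BMTS, they prune
inconsistent states and generate a relation $\mathit{Avoid}$ between states and
sets of states. Each application of the generating rule guesses an exponentially
large family of sets, and the rule is proved sound and complete by two
inductions. For PMTS, they translate to BMTS, then to DMTS, and invoke the
EXPTIME algorithm for DMTS~\cite{BCK11}. They leave open whether the bounds are
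tight.

\paragraph{\bf Our contribution}
We give one short proof of both bounds. We maintain an ordinary labelled
transition system $K$ and call the set of specification states refined by a
state of $K$ its \emph{type}. We add states to $K$ as long as this produces new
types, and then look for a counterexample in $K$. Since everything in $K$ is an
implementation, there is no soundness to prove. Pruning and the detour through
DMTS are not needed either.

The one obstacle is that $K$ is exponentially large, so that a new state has
doubly exponentially many possible sets of successors. We show that it suffices
to try exponentially many of them. Each consists of \emph{all} successors
compatible with two sets of specification transitions. To sum up:
\begin{itemize}
\item We prove from one lemma that thorough refinement is in EXPTIME, hence in
NEXPTIME, for finite BMTS, and in 2-EXPTIME for finite PMTS. Implementations may
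be infinite and infinitely branching. The only outside fact used is that
greatest fixed points are reached by iteration.
\item Both bounds are tight. For BMTS this follows from~\cite{BKLS12}. For PMTS,
with the alphabet as part of the input, we give a reduction in the appendix. The
upper bounds do not depend on it.
\end{itemize}

\paragraph{\bf Related work}
Thorough refinement is EXPTIME-complete on MTS~\cite{BKLS12} and on
DMTS~\cite{BCK11}. The work closest to this paper is~\cite{BKLS12,KS13}. From
there we take the idea of refining one state while avoiding a set of others, and
the induction along approximations of modal refinement. The choice of one
admissible set per consistent state and the expansion of parameters into copies
of the system also appear in~\cite{KS13}. The other topics of that paper, QBF
encodings and deterministic hulls, are not treated here.

Our comparisons refer to the arXiv text of~\cite{KS13}; the same problems are
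also the subject of the journal article~\cite{BKL15}. The overview
in~\cite{Bas23} reports a NEXPTIME bound for PMTS as well. By our lower bound,
this would imply that NEXPTIME equals 2-EXPTIME.

Computing types bottom-up and comparing them by inclusion is the principle of
antichain algorithms for automata on finite words and
trees~\cite{DDHR06,BHH08}. Connecting a state to all compatible successors is
familiar from Pratt's type elimination~\cite{Pra79}. Further, Hausmann and
Schr\"oder~\cite{HS24} obtain EXPTIME bounds for general modal fixed point
logics from bounds for a single transition step, using determinization and
parity games. We rely on none of these results.

\paragraph{\bf Outline of the paper}
Sections~\ref{sec:def} and~\ref{sec:mr} fix the definitions.
Section~\ref{sec:tr} contains the construction and the whole proof of the upper
bounds, and Section~\ref{sec:concl} concludes. The lower bound for PMTS is
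proved in Appendix~\ref{app:hard}.

\section{Boolean and Parametric Modal Transition Systems}\label{sec:def}

Throughout, $\Sigma$ is a finite alphabet of actions.

\begin{definition}
A (finite) \emph{PMTS} $\xmts=(S,T,P,\Phi)$ consists of a finite set $S$ of
states, transitions $T\subseteq S\times\Sigma\times S$, a finite set $P$ of
parameters, and an \emph{obligation} $\Phi(s)$ for each $s\in S$. The obligation
is a Boolean formula over $T(s)\cup P$, where
$T(s)=\{(a,s')\mid(s,a,s')\in T\}$. A \emph{BMTS} is a PMTS with $P=\emptyset$.
\end{definition}

The \emph{size} of $\xmts$ is $|\Sigma|+|S|+|T|+|P|+\sum_s|\Phi(s)|$. We
identify a valuation with the set of atoms it makes true. In a BMTS, the
\emph{admissible sets} of a state $s$ are the members of
\[
\Tran(s)=\{N\subseteq T(s)\mid N\models\Phi(s)\}.
\]
Substituting a valuation $\nu\subseteq P$ into all obligations of a PMTS $\xmts$
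gives a BMTS $\xmts^\nu$, whose copy of $s$ is written $s^\nu$.

An \emph{implementation} is a state of a labelled transition system (LTS) over
$\Sigma$. We do not restrict the cardinality or the branching of the LTS, and we
use one letter for an LTS and its set of states.

\section{Modal Refinement}\label{sec:mr}

We need modal refinement only with an implementation on the left. Fix a BMTS
with states $S$ and an LTS $I$. We write relations between $I$ and $S$ as maps
$\rho\colon I\to2^S$, ordered by pointwise inclusion.

\begin{definition}[Modal Refinement]\label{def:mr}
A set $N\subseteq\Sigma\times S$ \emph{matches} $i\in I$ \emph{under} $\rho$ if
\begin{enumerate}
\item[(a)] for every $i\step{a}i'$ there is $(a,s')\in N$ with
$s'\in\rho(i')$, and
\item[(b)] for every $(a,s')\in N$ there is $i\step{a}i'$ with
$s'\in\rho(i')$.
\end{enumerate}
Let
$F(\rho)(i)=\{s\in S\mid\text{some $N\in\Tran(s)$ matches $i$ under $\rho$}\}$.
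We call $\rho$ a \emph{refinement relation} if $\rho\subseteq F(\rho)$, and
write $i\mr s$ if $s\in\rho(i)$ for some such $\rho$.

For a state $s$ of a PMTS, $i\mr s$ means that $i\mr s^\nu$ for some
$\nu\subseteq P$.
\end{definition}

This is the definition of~\cite{KS13}, specialized to implementations. The
\emph{type} of $i$ with respect to the BMTS is
\[
\tau(i)=\{s\in S\mid i\mr s\}.
\]
It depends only on the part of $I$ reachable from $i$, because a refinement
relation can be restricted to that part, or extended from it by empty sets.

Since $F$ is monotone, Tarski's theorem in its iterative form~\cite{CC79}
applies: $\tau$ is the greatest fixed point of $F$, and the sequence
\[
\tau_0(i)=S,\qquad
\tau_{\alpha+1}=F(\tau_\alpha),\qquad
\tau_\lambda(i)=\bigcap_{\alpha<\lambda}\tau_\alpha(i)
\quad\text{($\lambda$ a limit ordinal)}
\]
is non-increasing and eventually equal to $\tau$. If $I$ is finite, it reaches
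$\tau$ within $|I|\cdot|S|$ steps.

\section{Thorough Refinement Checking}\label{sec:tr}

\begin{definition}[Thorough Refinement]
For a PMTS state $s$, let $\semantics{s}$ be the class of all implementations
$i$ with $i\mr s$. We write $s\tr t$ if $\semantics{s}\subseteq\semantics{t}$.
\end{definition}

By taking a disjoint union, we may assume that $s$ and $t$ belong to the same
system.

\subsection{Construction for BMTS}

Fix a BMTS $(S,T,\emptyset,\Phi)$. Given an LTS $K$ and sets
$M,U\subseteq\Sigma\times S$, the \emph{candidate} $k_{M,U}$ is a fresh state
whose transitions lead into $K$ and are given by
\begin{equation}\label{eq:cand}
k_{M,U}\step{a}k'
\quad\text{iff}\quad
\{a\}\times\tau(k')\text{ intersects $M$ and is contained in $U$.}
\end{equation}
Intuitively, $M$ is the set we want the candidate to match, while $U$ limits
what else it can match.

\begin{definition}[Saturation]
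A \emph{saturation} of the BMTS is an LTS $K$ built as follows.
\begin{enumerate}
\item Start with the disjoint union of the LTS $(S,T')$ for all $T'\subseteq T$.
\item While some candidate has a type that no state of $K$ has, add one such
candidate to $K$.
\end{enumerate}
\end{definition}

A state of $K$ never receives further outgoing transitions, so its type never
changes. Hence the loop stops after at most $2^{|S|}$ additions.

\begin{example}
Let $\Sigma=\{a\}$ and $T=\{(s,a,s),(t,a,u),(t,a,z),(u,a,u)\}$, with
$\Phi(u)=(a,u)$ and $\Phi(s)=\Phi(t)=\Phi(z)=\true$. Everything refines $s$. An
implementation refines $z$ iff it is a deadlock, $u$ iff it cannot reach a
deadlock, and $t$ iff each of its successors refines $u$ or $z$. Step~1 yields
the types $\{s,t,z\}$, $\{s,t,u\}$ and $\{s,t\}$. The candidate for
$M=\{(a,s)\}$ and $U=\Sigma\times S$ has successors of all three types. Its own
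type is therefore $\{s\}$, which is new and shows that $s\not\tr t$.
\end{example}

\begin{lemma}\label{lem:main}
Let $K$ be a saturation. For every LTS $I$, every $i\in I$ and every
$s\in\tau(i)$, there is $k\in K$ with $s\in\tau(k)\subseteq\tau(i)$.
\end{lemma}

\begin{proof}
We show by induction on $\alpha$ that for all $i\in I$ and $s\in\tau(i)$ there
is $k\in K$ with $s\in\tau(k)\subseteq\tau_\alpha(i)$. For large $\alpha$, this
is the lemma.

\smallskip\noindent\emph{Base case.}
As $\tau_0(i)=S$, we only need $s\in\tau(k)$. Let $C=\bigcup_{j\in I}\tau(j)$.
For each $u\in C$, pick $M_u\in\Tran(u)$ that matches some state of $I$ under
$\tau$. By~(b), $M_u\subseteq\Sigma\times C$. Hence for
$T'=\{(u,a,u')\mid u\in C,\ (a,u')\in M_u\}$, the identity on $C$ is a
refinement relation between the LTS $(S,T')$ and the BMTS. Take for $k$ the copy
of $s$ in $(S,T')$.

\smallskip\noindent\emph{Limit case.}
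Since $S$ is finite, $\tau_\lambda(i)=\tau_\alpha(i)$ for some $\alpha<\lambda$.

\smallskip\noindent\emph{From $\alpha$ to $\alpha+1$.}
Choose $M\in\Tran(s)$ matching $i$ under $\tau$, put
\[
U=\{(a,u)\mid u\in\tau_\alpha(i')\text{ for some }i\step{a}i'\},
\]
and let $k=k_{M,U}$ be the candidate over the final $K$. As the loop has
stopped, some state of $K$ has the same type as $k$. So it suffices to prove
$s\in\tau(k)\subseteq\tau_{\alpha+1}(i)$.

Suppose that $i\step{a}i'$, $(a,s')\in M$ and $s'\in\tau(i')$. By the induction
hypothesis and~\eqref{eq:cand}, there is a transition
\begin{equation}\label{eq:succ}
k\step{a}k'\quad\text{with}\quad s'\in\tau(k')\subseteq\tau_\alpha(i').
\end{equation}
Because $M$ matches $i$, this applies to every $i\step{a}i'$ with a suitable
$s'$, and to every $(a,s')\in M$ with a suitable $i'$.

Now $M$ matches $k$ under $\tau$: condition~(a) holds by~\eqref{eq:cand} and
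condition~(b) by~\eqref{eq:succ}. Thus $s\in\tau(k)$.

Finally, let $t\in\tau(k)$, and let $N\in\Tran(t)$ match $k$ under $\tau$. We
check that $N$ matches $i$ under $\tau_\alpha$, which gives
$t\in\tau_{\alpha+1}(i)$.
\begin{enumerate}
\item[(a)] Given $i\step{a}i'$, take $k'$ from~\eqref{eq:succ}. There is
$(a,t')\in N$ with $t'\in\tau(k')\subseteq\tau_\alpha(i')$.
\item[(b)] Given $(a,t')\in N$, there is $k\step{a}k'$ with $t'\in\tau(k')$.
By~\eqref{eq:cand}, $(a,t')\in U$, that is, $t'\in\tau_\alpha(i')$ for some
$i\step{a}i'$.\qed
\end{enumerate}
\end{proof}

\subsection{Algorithm for BMTS and PMTS}

\begin{theorem}\label{thm:main}
Thorough refinement on a PMTS of size $n$ with $p$ parameters can be decided in
deterministic time $2^{O(n^24^p)}$. In particular, the problem is in EXPTIME for
BMTS and in 2-EXPTIME for PMTS.
\end{theorem}

\begin{proof}
Given states $s,t$ of $\xmts$, form the disjoint union of all $\xmts^\nu$ with
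$\nu\subseteq P$. This is a BMTS of size $m=O(n2^p)$. Let $K$ be a saturation of
it. By definition, $s\not\tr t$ iff the type of some implementation contains
some $s^\mu$ and no $t^\nu$. By Lemma~\ref{lem:main}, if there is such an
implementation, then there is one in $K$. So it suffices to build $K$ and
inspect its types.

The system $K$ has at most $m2^m+2^m$ states. The loop has at most $2^m+1$
rounds, each trying at most $4^{m^2}$ candidates. The types in $K$ extended by
one candidate are found by $2^{O(m)}$ applications of $F$. One application
takes time $2^{O(m)}$, as it can run through all subsets of the transitions of
each BMTS state. The total time is $2^{O(m^2)}$.
\qed\end{proof}

The proof also shows that a failed refinement always has a finite
counterexample. Thus $\tr$ stays the same if only finite, or only finitely
branching, implementations are admitted.

MTS are the BMTS whose obligations are conjunctions of transitions, and thorough
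refinement on finite MTS is EXPTIME-hard~\cite{BKLS12}. This gives:

\begin{corollary}
Thorough refinement on BMTS is EXPTIME-complete.
\end{corollary}

The second bound is tight too, as we show in Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:hard}
Thorough refinement on PMTS, with the alphabet as part of the input, is
2-EXPTIME-hard.
\end{proposition}

\section{Conclusions}\label{sec:concl}

One saturated transition system answers all thorough refinement questions about
the states of a finite BMTS or PMTS, and it supplies the counterexamples. The
table compares the resulting bounds with those of~\cite{KS13}. We have chosen
exhaustive enumeration to keep the proof short. Whether a selective search for
candidates gives a practical algorithm remains to be seen.

\begin{center}
\begin{tabular}{|l|cc|}
\hline
& BMTS & PMTS\\\hline
\cite{KS13} & in NEXPTIME & in 2-EXPTIME\\
this paper~ & ~EXPTIME-complete~ & ~2-EXPTIME-complete~\\\hline
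\end{tabular}
\end{center}

\begin{thebibliography}{DDHR06}

\bibitem[Bas23]{Bas23}
D.~Basile.
Non-reducible modal transition systems.
Working paper, arXiv:2310.08412, 2023.

\bibitem[BCK11]{BCK11}
N.~Bene\v{s}, I.~\v{C}ern\'a, and J.~K\v{r}et\'insk\'y.
Modal transition systems: Composition and LTL model checking.
In \emph{ATVA}, LNCS 6996. Springer, 2011.

\bibitem[BHH+08]{BHH08}
A.~Bouajjani, P.~Habermehl, L.~Hol\'ik, T.~Touili, and T.~Vojnar.
Antichain-based universality and inclusion testing over nondeterministic finite
tree automata.
In \emph{CIAA}. Springer, 2008.

\bibitem[BKL+11]{BKL11}
N.~Bene\v{s}, J.~K\v{r}et\'insk\'y, K.~G. Larsen, M.~H. M{\o}ller, and J.~Srba.
Parametric modal transition systems.
In \emph{ATVA}, LNCS 6996, pages 275--289. Springer, 2011.

\bibitem[BKL+15]{BKL15}
N.~Bene\v{s}, J.~K\v{r}et\'insk\'y, K.~G. Larsen, M.~H. M{\o}ller, S.~Sickert,
and J.~Srba.
Refinement checking on parametric modal transition systems.
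\emph{Acta Informatica}, 52(2--3):269--297, 2015.

\bibitem[BKLS12]{BKLS12}
N.~Bene\v{s}, J.~K\v{r}et\'insk\'y, K.~G. Larsen, and J.~Srba.
EXPTIME-completeness of thorough refinement on modal transition systems.
\emph{Information and Computation}, 218:54--68, 2012.

\bibitem[CC79]{CC79}
P.~Cousot and R.~Cousot.
Constructive versions of Tarski's fixed point theorems.
\emph{Pacific Journal of Mathematics}, 82(1):43--57, 1979.

\bibitem[CKS81]{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem[DDHR06]{DDHR06}
M.~De~Wulf, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin.
Antichains: A new algorithm for checking universality of finite automata.
In \emph{CAV}. Springer, 2006.

\bibitem[HS24]{HS24}
D.~Hausmann and L.~Schr\"oder.
Coalgebraic satisfiability checking for arithmetic $\mu$-calculi.
\emph{Logical Methods in Computer Science}, 2024. arXiv:2212.11055.

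\bibitem[Koz77]{Koz77}
D.~Kozen.
Lower bounds for natural proof systems.
In \emph{FOCS}, pages 254--266. IEEE, 1977.

\bibitem[KS13]{KS13}
J.~K\v{r}et\'insk\'y and S.~Sickert.
On refinements of Boolean and parametric modal transition systems.
arXiv:1304.5278, April 2013.
Conference version in \emph{ICTAC}, LNCS 8049, pages 213--230. Springer, 2013.

\bibitem[LT88]{LT88}
K.~G. Larsen and B.~Thomsen.
A modal process logic.
In \emph{LICS}, pages 203--210. IEEE, 1988.

\bibitem[LX90]{LX90}
K.~G. Larsen and L.~Xinxin.
Equation solving using modal transition systems.
In \emph{LICS}, pages 108--117. IEEE, 1990.

\bibitem[Pra79]{Pra79}
V.~R. Pratt.
Models of program logics.
In \emph{FOCS}, pages 115--122. IEEE, 1979.

\end{thebibliography}

\appendix

\section{Lower Bound: Proof of Proposition~\ref{prop:hard}}\label{app:hard}

As in~\cite{BKLS12}, we reduce from acceptance by alternating machines. As in
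Kozen's lower bound for intersection of automata~\cite{Koz77}, each tape cell is
checked by an automaton of its own. Here the parameters select the cell.

The class 2-EXPTIME equals alternating exponential space~\cite{CKS81}. After
building the input word into the finite control, we are thus given a number $m$
in unary and an alternating one-tape machine. Started in cell $0$ of the blank
tape, the machine stays within the cells $0,\dots,2^m-1$. The question is
whether it has a finite accepting computation tree.

A \emph{rule} has a source state, a symbol read, a target state, a symbol
written and a move $\pm1$. Let $\Delta(q,\gamma)$ be the set of rules with source
$q$ that read $\gamma$. We may assume that the initial state $q_0$ is never
re-entered. We may also assume that $\Delta(q,\gamma)$ is empty exactly when $q$
is the accepting state, which counts as universal, or the rejecting state, which
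counts as existential. A \emph{choice} for an existential state $q$ is a set
consisting of one rule with source $q$. A choice for a universal state $q$ is
any of the sets $\Delta(q,\gamma)$.

\subsubsection*{Monitors}
A \emph{step} is a pair $(x,d)$ of a cell and a rule. For each cell $\nu$,
\emph{monitor} $\nu$ is a deterministic automaton reading steps. Its states are
an alarm state $\top$ and the pairs $(\gamma,e)$ of a tape symbol and
$e\in\{-1,0,1\}$. It starts in $t_0=(\text{blank},0)$. On reading $(x,d)$ in
$(\gamma,e)$, it goes
\begin{itemize}
\item to $\top$ if $e\ne0$ and $x\ne\nu+e$, or if $x=\nu$ and $d$ does not read
$\gamma$;
\item otherwise, if $x=\nu$, to the pair of the symbol written by $d$ and the
move of $d$;
\item otherwise to $(\gamma,0)$.
\end{itemize}
Consider a sequence of steps that begins in cell $0$ and state $q_0$, and in
which the source of each later rule is the target of the preceding one. Then
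\begin{quote}
(A) the sequence is a (partial) computation of the machine iff no monitor
reaches $\top$ on it.
\end{quote}
Indeed, along a computation, monitor $\nu$ stores the content of cell $\nu$,
together with the last move if that was made from $\nu$. So it raises no alarm.
At the first incorrect step, a wrong position is noticed by the monitor of the
previous position. If the position is right, then the symbol read is wrong, and
the monitor of the current position notices it.

\subsubsection*{The PMTS}
The actions are the rules and $b_1,\dots,b_m$. For an implementation $i$, let
$\pos(i)$ be the number whose $j$th bit is $1$ iff $i$ has a $b_j$-transition. A
\emph{rule path} $i_0\step{d_0}i_1\step{d_1}\cdots$ is a path labelled by rules,
and it spells the steps $(\pos(i_l),d_l)$. There are $m$ parameters, and we read
a valuation $\nu$ as a cell number. The states are the control states of the
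machine and the states of the monitors.

The state $\top$ has a loop for each action and obligation $\true$, so every
implementation refines it. Every other state has, for each $j$, exactly one
$b_j$-transition, which leads to $\top$. In an admissible set matching $i$, the
atoms $(b_j,\top)$ therefore give the bits of $\pos(i)$. The remaining
transitions and the obligations are as follows.
\begin{itemize}
\item A control state $q$ has, for each rule $d$ with source $q$, a
$d$-transition to the target of $d$. Its obligation says that the selected rules
form a choice for $q$. For $q_0$, it also says that $\pos=0$.
\item A monitor state $c\ne\top$ has a $d$-transition to $y$ for each rule $d$
and each monitor state $y$, including $\top$. Its obligation is
$\bigvee_{d,y}\bigl((d,y)\wedge g_{c,d,y}\bigr)$, where $g_{c,d,y}$ says that
monitor $\nu$ goes from $c$ to $y$ on $(\pos,d)$.
\end{itemize}
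Each $g_{c,d,y}$ is a Boolean combination of the three conditions $\pos=\nu+e$.
These have formulae of size $O(m^2)$ over the parameters and the atoms
$(b_j,\top)$. Hence the PMTS can be built in polynomial time. For a monitor state
$c\ne\top$ we have:
\begin{quote}
(B) $i\mr c^\nu$ iff some rule path from $i$ is infinite or takes monitor $\nu$
from $c$ to $\top$.
\end{quote}
If $i\mr c^\nu$, then a true disjunct of the obligation gives $i\step{d}i'$ with
$i'\mr y^\nu$, where $y$ is the next state of the monitor. We repeat this until
$y=\top$, or forever. Conversely, relate every implementation to $\top^\nu$, and
relate $i$ to $c^\nu$ whenever there is a path as in~(B). This is a refinement
relation. To match $i$, take all $(a,\top)$ with $a$ enabled in $i$, together with
the pair $(d,y)$ given by the first step of the path.

\subsubsection*{Correctness}
We claim that the machine accepts iff $q_0\not\tr t_0$.

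Given a finite accepting tree, label its edges by rules and record the head
position of each node by $b_j$-transitions to a deadlock. The root refines $q_0$.
By (A) and (B), it refines no $t_0^\nu$.

Conversely, let $i\mr q_0$ and $i\not\mr t_0$. The first condition implies that
(A) applies to every rule path from $i$, and that the rules enabled at the end of
a finite such path form a choice for the control state reached. By (B) and (A),
all rule paths from $i$ are finite and are computations. So the tree of these
paths is well-founded, and we show by induction on it that each path reaches an
accepting configuration. The rules enabled at its end are all applicable, and by
the induction hypothesis they lead to accepting configurations. If the state $q$
reached is existential, there is one such rule. If $q$ is universal and not the
accepting state, these rules form a non-empty set $\Delta(q,\gamma)$. Then
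$\gamma$ is the scanned symbol, and so they are all the applicable rules. In
every case the configuration is accepting. For the empty path, this says that the
machine accepts.

As 2-EXPTIME is closed under complement, the proposition follows.\qed

\end{document}
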